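\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tX}{\tilde X}
\newcommand{\Lmin}{\Lambda_{\tilde X,\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE The partial linear model in high dimensions:\\[1ex] an elementary proof of the oracle inequality}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
M\"uller and van de Geer showed that least squares with a LASSO penalty and a smoothness penalty
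estimates the linear part of a high-dimensional partial linear model as if the nuisance function
were known. We give a short proof of their theorem, with the same bound and a larger probability.
A comparison of volumes bounds the trace of the smoother matrix for every design, and Hoeffding's
lemma with a union bound over pairs of columns does the rest. The argument needs neither a
preliminary rate for the nuisance function nor empirical process theory. We also give an
elementary proof of their bound on the overall error.
\end{abstract}

\section{Introduction}

In the partial linear model the mean of a response $Y$ is the sum of a linear function of a
predictor $X$ and an unknown smooth function of a second predictor $Z$. When $X$ has more components
than there are observations, it is natural to penalise both the $\ell_1$-norm of the coefficients and the
roughness of the nuisance function. The main theorem of \citet{MvdG} says that the coefficients are
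then estimated with the oracle rate of the LASSO.

Their proof has two stages. The first localises the whole estimator. It uses symmetrisation,
contraction, Dudley's entropy integral, a self-bounding argument for the empirical radius and
concentration inequalities for suprema. The second inserts this localisation into the optimality
conditions and bounds further empirical processes. \citet{YLC} carry the same scheme over to additive
nuisance functions. \citet{LvLian} give a proof for reproducing kernel norms in which a comparison
of criterion values replaces the optimality conditions; their assumptions include an
interpolation inequality and a spectral bound on the kernel scalar products of the projected
covariates. Oracle rates for other estimators are in \citet{MaHuang} (regression splines),
\citet{Zhu} (a two-step method) and \citet{Lee} (trend filtering).

In this paper we prove the oracle inequality in one stage. Minimising over the nuisance function
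leaves an ordinary LASSO problem, weighted by $I-S$, where $S$ is the smoother matrix. This is well
known, see \citet{CZS} and \citet{LvLian}, and in fixed dimension the analysis of partial linear models through
the smoother matrix and its trace goes back to \citet{Heckman} and \citet{Speckman}. We add two
observations. First, the entropy condition of \citet{MvdG} bounds $\tr S$ deterministically.
Second, this one number suffices to compare the weighted problem, entry by entry, with the regression on
$X-\EE[X|Z]$ of \citet{Robinson}. Thus no random quantity has to be controlled uniformly over a class of
functions. The standard devices that we borrow are credited where they occur.

Section \ref{Notation.section} fixes the model and the conditions, Section \ref{Results.section}
states the two theorems, and Section \ref{Conclusions.section} comments on the scope of the method.
All proofs are in Section \ref{Proofs.section}. The estimator is unchanged, so we report no new
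simulations.

\section{Notation and model assumptions}\label{Notation.section}

The setting is that of \citet{MvdG}. We refer to their statements by the numbers in the arXiv
version.

\subsection{Notation}

Let $(x_i,z_i)$, $i=1,\dots,n$, be independent copies of $(x,z)\in\R^p\times\R^d$. They form the rows
of the matrices $X$ and $Z$, and $X_1,\dots,X_p$ are the columns of $X$. For $u,v\in\R^n$ put
$\ip uv_n:=u^Tv/n$ and $\|v\|_n^2:=\ip vv_n$. A function $f$ of $(x,z)$ and the vector of its values
at the observations share one symbol; for example $X\beta$ also denotes the function $x\beta$. We
write $\|f\|^2:=\EE f^2(x,z)$ and $\|f\|_\infty:=\sup|f|$.

\subsection{Model description}

Let $\cG$ be a linear space of square integrable functions of $z$. We observe $X$, $Z$ and
\[
Y=X\beta^0+g^0(Z)+E,\qquad E=(e_1,\dots,e_n)^T,
\]
with $\beta^0\in\R^p$ and $g^0\in\cG$ unknown. The support of $\beta^0$ is $S_0$, and $s_0:=|S_0|$.

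\subsection{Estimator and model assumptions}

Given a semi-scalar product $J(\cdot,\cdot)$ on $\cG$ with semi-norm $J(\cdot)$, let
$(\hat\beta,\hat g)$ be any minimiser over $\R^p\times\cG$ of
\begin{equation}\label{criterion}
\|Y-X\beta-g\|_n^2+\lambda\|\beta\|_1+\mu^2J^2(g).
\end{equation}
Put $h=(h_1,\dots,h_p):=\EE[x|z]$, $\tX:=X-h(Z)$ and $\cB:=\{g\in\cG:\|g\|\le1,\ J(g)\le1\}$.

\begin{condition}[Gaussian condition]\label{c.gauss}
The vector $E$ is standard Gaussian and independent of $(X,Z)$.
\end{condition}
Of the Gaussian law we use only that the $e_i$ are independent with $\EE\exp[te_i]\le\exp[t^2/2]$.

\begin{condition}[Design condition]\label{c.design}
All entries of $X$ lie in $[-K_X,K_X]$.
\end{condition}

\begin{condition}[Eigenvalue condition]\label{c.eigen}
The matrix $\EE\tX^T\tX/n$ has smallest eigenvalue $\Lmin^2>0$.
\end{condition}
With the triangle and Cauchy--Schwarz inequalities this gives, for all $b\in\R^p$,
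\begin{equation}\label{l1}
\|\beta^0\|_1-\|\beta^0+b\|_1\le2\sum_{j\in S_0}|b_j|-\|b\|_1
\le\frac{2\sqrt{s_0}}{\Lmin}\|\tX b\|-\|b\|_1 .
\end{equation}

\begin{condition}[Entropy condition]\label{c.entropy}
There are $A>0$ and $m>1/2$ such that, for every $u>0$, the set $\cB$ is covered by at most
$\exp[Au^{-1/m}]$ balls of $\|\cdot\|_\infty$-radius $u$ with centres in $\cB$.
\end{condition}
For $u>(A/\log2)^m$ a single ball covers $\cB$. It contains both $g$ and $-g$, so
\begin{equation}\label{supnorm}
\|g\|_\infty\le(A/\log2)^m\qquad\text{for all }g\in\cB .
\end{equation}
The penalty condition (Condition 2.5) of \citet{MvdG} therefore holds automatically.

\begin{condition}[$J$ and $h$ condition]\label{c.Jh}
For $j=1,\dots,p$ we have $h_j\in\cG$ and $J(h_j)\le J_h$.
\end{condition}
This is their Condition 2.6, read coordinatewise as in their proof. The constant $J_h$ appears in the
hypotheses of both their theorems.

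\section{Results}\label{Results.section}

Theorems \ref{overall.theorem} and \ref{oracle.theorem} contain the theorems with the same numbers in
\citet{MvdG}. The second is the main result. Write $f^0:=X\beta^0+g^0$ and
$\hat f:=X\hat\beta+\hat g$, and for $f=X\beta+g$ let
\[
\tau(f):=\frac{\lambda\|\beta\|_1}{R\sqrt{\delta_0/2}}+\sqrt{\|f\|^2+\mu^2J^2(g)} .
\]
Define
\[
K:=\max\{1,K_X,(A/\log2)^m\},\qquad\theta:=\frac1{8K^2},\qquad C_0:=\frac{2m}{2m-1}\,100^{1/m}A .
\]

\begin{theorem}\label{overall.theorem}
Assume Conditions \ref{c.gauss}--\ref{c.Jh}. Let $0<\delta_0\le1/253$, $0<\delta_T\le\theta/40$ and
$\kappa_T\ge\max\{1,80C_0/\theta\}$. Suppose that $\lambda,\mu,R>0$ satisfy
\begin{gather}
\kappa_Tn^{-\frac{2m}{2m+1}}\le\mu^2\le\frac{\delta_0R^2}{2(1+J(g^0)+J_h)^2},\label{hyp1}\\
R^2\le\lambda\le1,\qquad\frac{4\lambda^2s_0}{\Lmin^2}\le\delta_0R^2,\qquad
\lambda\ge\frac{\sqrt{2\log(2p)/n}}{\delta_T}.\label{hyp2}
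\end{gather}
Then $\tau(\hat f-f^0)\le R$ with probability at least $1-3\exp[-n\delta_T^2\mu^2]$.
\end{theorem}

\textbf{Asymptotics.} Keep $J(g^0)$ and the constants in the conditions fixed. Let $\lambda$ and $\mu$
be large multiples of $\sqrt{\log(2p)/n}$ and $n^{-m/(2m+1)}$. Then $\mu^2=o(\lambda)$, because $m>1/2$. If
$(1+s_0)\lambda\to0$, the hypotheses eventually hold with $R^2\asymp\mu^2+s_0\lambda^2$.

\textbf{Discussion on the constants.} The bounds on $\delta_T$ and $\kappa_T$ depend only on $K_X$,
$A$ and $m$; we have not tried to optimise them. The original statement also restricts the largest
eigenvalue of $\EE h^Th$. That restriction is not needed here.

\begin{theorem}\label{oracle.theorem}
Under the hypotheses of Theorem \ref{overall.theorem}, with probability at least $1-1/p^2$,
\begin{equation}\label{oracle}
\|\tX(\hat\beta-\beta^0)\|_n^2+\frac\lambda4\|\hat\beta-\beta^0\|_1\le\frac{s_0\lambda^2}{\Lmin^2}.
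\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{oracle} is exactly that of \citet{MvdG}. Their probability is
$1-2/p-6\exp[-n\delta_T^2\mu^2]$ (the sign of the last term is misprinted in the arXiv version), which
is smaller than $1-1/p^2$.
\end{remark}

\section{Conclusions}\label{Conclusions.section}

The nuisance function affects the linear part through two quantities: the smoothing bias, of order
$\mu^2$, and the degrees of freedom per observation, $\tr S/n$. The oracle rate follows once both are
small compared with $\lambda$, and $\hat g$ never has to be studied. The method relies on the penalty
being quadratic. It does not cover penalties such as the total variation penalty of \citet{Lee}.

\section{Proofs}\label{Proofs.section}

\subsection{Sketch of proofs}

We show that \eqref{oracle} holds on an event $\cT$ which involves only scalar products of columns
(Lemma \ref{onT.lemma}). The bound on $\tr S$ then shows that $\cT$ has large probability (Lemmas
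\ref{trace.lemma}--\ref{T.lemma}). This proves Theorem \ref{oracle.theorem}. Sections
\ref{onU.section} and \ref{U.section} are needed only for Theorem \ref{overall.theorem}.

Throughout, the hypotheses of Theorem \ref{overall.theorem} are in force and $\eta:=\lambda/40$. By
\eqref{hyp1} and \eqref{hyp2},
\begin{equation}\label{three}
\mu^2(1+J(g^0)+J_h)^2\le\eta\le1,\qquad
\theta^2n\eta^2\ge2\log(2p),\qquad
C_0\mu^{-1/m}\le\frac{\theta n\mu^2}{80}.
\end{equation}
For the last inequality note that $n\mu^{2+1/m}\ge\kappa_T^{(2m+1)/(2m)}\ge\kappa_T$.

\subsection{The oracle inequality assuming entrywise bounds}

For $v\in\R^n$ define
\begin{equation}\label{defM}
\|v\|_M^2:=\inf_{g\in\cG}\bigl\{\|v-g\|_n^2+\mu^2J^2(g)\bigr\}.
\end{equation}
This is the squared distance from $(v,0)$ to the linear subspace $\{(g(Z),g):g\in\cG\}$ of
$\R^n\times\cG$, for the semi-scalar product $\ip\cdot\cdot_n+\mu^2J(\cdot,\cdot)$. It is therefore a
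quadratic form $v^TMv/n$. The symmetric matrix $M$ depends only on $Z$, and its eigenvalues lie in
$[0,1]$ (take $g=0$). The smoother matrix is $S:=I-M$. We write $\ip uv_M:=u^TMv/n$ and
$\ip uv_S:=u^TSv/n$, so that
\begin{equation}\label{defS}
\|v\|_S^2=\sup_{g\in\cG}\bigl\{2\ip vg_n-\|g\|_n^2-\mu^2J^2(g)\bigr\}.
\end{equation}

We treat the nuisance function and the noise as one more column:
\[
h_0:=g^0,\qquad\tX_0:=E,\qquad X_0:=g^0+E=Y-X\beta^0 .
\]
Then $X_j=h_j+\tX_j$ for $j=0,\dots,p$. The matrices $X$ and $\tX$ keep their $p$ columns. Let $\cT$ be
the event that, for all $1\le j\le p$ and $0\le k\le p$,
\[
\bigl|\ip{X_j}{X_k}_M-\ip{\tX_j}{\tX_k}_n\bigr|\le4\eta,\qquad
\bigl|\ip{\tX_j}{\tX_k}_n-\EE\ip{\tX_j}{\tX_k}_n\bigr|\le\eta .
\]
The next lemma is the usual LASSO argument with an entrywise perturbed Gram matrix, compare
\citet[Chapter 6]{BvdG}.

\begin{lemma}\label{onT.lemma}
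Inequality \eqref{oracle} holds on $\cT$.
\end{lemma}

\begin{proof}
Since $\EE\ip{\tX_j}{E}_n=0$, $5\eta=\lambda/8$ and $9\eta\le\lambda/4$, on $\cT$ every $b\in\R^p$
satisfies
\begin{equation}\label{onT}
|\ip{X_0}{Xb}_M|\le\frac\lambda8\|b\|_1,\qquad
2\|Xb\|_M^2\ge\|\tX b\|_n^2+\|\tX b\|^2-\frac\lambda4\|b\|_1^2 .
\end{equation}
By \eqref{defM}, $\hat\beta$ minimises $\|Y-X\beta\|_M^2+\lambda\|\beta\|_1$. Put
$\Delta:=\hat\beta-\beta^0$. Compare $\hat\beta$ with $\hat\beta-t\Delta$, use the convexity of the
$\ell_1$-norm, divide by $t$ and let $t\downarrow0$. This gives
\[
2\|X\Delta\|_M^2\le2\ip{X_0}{X\Delta}_M+\lambda\bigl(\|\beta^0\|_1-\|\hat\beta\|_1\bigr).
\]
By \eqref{l1} and the first part of \eqref{onT}, the inequality
\[
2\|Xb\|_M^2+\frac{3\lambda}4\|b\|_1\le\frac{2\lambda\sqrt{s_0}}{\Lmin}\|\tX b\|
\]
holds for $b=\Delta$, and hence for $b=t\Delta$ with $0\le t\le1$. Its right side is at most
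$s_0\lambda^2/\Lmin^2+\|\tX b\|^2$. For all these $b$ the second part of \eqref{onT} now gives
\begin{equation}\label{segment}
\|\tX b\|_n^2+\frac\lambda4\|b\|_1\bigl(3-\|b\|_1\bigr)\le\frac{s_0\lambda^2}{\Lmin^2}.
\end{equation}
The right side is smaller than $\lambda/2$ by \eqref{hyp2}, so none of these $b$ has $\|b\|_1=2$.
Thus $\|\Delta\|_1<2$, and \eqref{segment} with $b=\Delta$ implies \eqref{oracle}.
\end{proof}

\subsection{Technical tools}

Bounding a dimension by an entropy through volumes is classical, see \citet{Lorentz}. It applies to
every design here because the supremum norm dominates both $\|\cdot\|_n$ and $\|\cdot\|$.

\begin{lemma}\label{trace.lemma}
For every value of $Z$ we have $\tr S\le C_0\mu^{-1/m}$.
\end{lemma}

\begin{proof}
Each diagonal entry of $S$ is a supremum of the form \eqref{defS}. Restricting $g$ to the span of $n$
near-maximisers changes the trace arbitrarily little, so we may let $g$ range over a
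finite-dimensional subspace. Directions with $\|g\|_n=J(g)=0$ do not affect \eqref{defS} and can be
discarded. Choose a basis $(\phi_l)$ which is orthonormal for $\ip\cdot\cdot_n+\mu^2J(\cdot,\cdot)$ and
orthogonal for $\ip\cdot\cdot_n$. Then \eqref{defS} equals $\sum_l\ip v{\phi_l}_n^2$, and so
\[
\tr S=\sum_l\|\phi_l\|_n^2=\int_0^1\dim V_t\,dt,\qquad
V_t:=\operatorname{span}\{\phi_l:\|\phi_l\|_n^2\ge t\}.
\]
For $g\in V_t$ we have $t\mu^2J^2(g)\le\|g\|_n^2\le\|g\|_\infty^2$ and $\|g\|\le\|g\|_\infty$. Hence
the $\|\cdot\|_\infty$-ball of $V_t$ with centre $0$ and radius $r:=\mu\sqrt t\le1$ lies in $\cB$. Any
ball of radius $r/6$ meets $V_t$ inside a ball of $V_t$ of radius $r/3$. Comparing volumes in $V_t$,
at least $3^{\dim V_t}$ balls of radius $r/6$ are needed to cover $\cB$. Condition \ref{c.entropy} gives
\[
\dim V_t\le A(6/\mu)^{1/m}\,t^{-1/(2m)},
\]
and $\int_0^1t^{-1/(2m)}dt=2m/(2m-1)$.
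\end{proof}

Call $\xi$ sub-Gaussian with parameter $\sigma$ if $\EE\exp[t\xi]\le\exp[t^2\sigma^2/2]$ for all
$t\in\R$. Markov's inequality then gives $\PP(|\xi|>r)\le2\exp[-r^2/(2\sigma^2)]$. The lemma of
\citet{Hoeffding} states that a centred variable with values in an interval of length $2\sigma$ is
sub-Gaussian with parameter $\sigma$. Given $Z$, the entries of $\tX_j$ are independent and centred, and
for $j\ge1$ each lies in an interval of length $2K_X$. Therefore
\begin{equation}\label{subg}
\EE\bigl(\exp[a^T\tX_j]\,\big|\,Z\bigr)\le\exp[K^2a^Ta/2],\qquad a\in\R^n,\quad0\le j\le p .
\end{equation}
The next proof uses the Gaussian linearisation of \citet{HKZ}.

\begin{lemma}\label{quad.lemma}
For $0\le j\le p$ and $r\ge\mu^2/8$ we have $\PP(\|\tX_j\|_S^2>r)\le\exp[-\theta nr]$.
\end{lemma}

\begin{proof}
Let $\gamma\in\R^n$ be standard Gaussian and independent of the data. Conditionally on $Z$, by
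\eqref{subg},
\[
\EE\exp\bigl[2\theta n\|\tX_j\|_S^2\bigr]
=\EE\exp\Bigl[\frac{\gamma^TS^{1/2}\tX_j}{\sqrt2K}\Bigr]
\le\EE\exp\Bigl[\frac{\gamma^TS\gamma}4\Bigr]=\det(I-S/2)^{-1/2}.
\]
Since $1-s/2\ge\exp[-s]$ on $[0,1]$, this is at most $\exp[\tr S/2]$. By Lemma \ref{trace.lemma} and
\eqref{three}, $\tr S/2\le\theta nr$. Now apply Markov's inequality.
\end{proof}

\subsection{The set $\cT$}

\begin{lemma}\label{T.lemma}
We have $\PP(\cT)\ge1-1/p^2$.
\end{lemma}

\begin{proof}
Because $X_j=h_j+\tX_j$ and $M=I-S$,
\begin{equation}\label{four}
\ip{X_j}{X_k}_M-\ip{\tX_j}{\tX_k}_n
=\ip{h_j}{h_k}_M+\ip{\tX_j}{h_k}_M+\ip{\tX_k}{h_j}_M-\ip{\tX_j}{\tX_k}_S .
\end{equation}
Taking $g=h_j$ in \eqref{defM} shows that $\|h_j\|_M^2\le\mu^2J^2(h_j)\le\eta$ for $0\le j\le p$. Apply
Cauchy--Schwarz to the first and last terms on the right of \eqref{four}. We see that $\cT$ occurs if
the $2(p+1)^2$ variables
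\[
\|\tX_k\|_S^2,\qquad\ip{\tX_k}{h_l}_M,\qquad\ip{\tX_j}{\tX_k}_n-\EE\ip{\tX_j}{\tX_k}_n
\qquad(1\le j\le p,\ 0\le k,l\le p)
\]
are all at most $\eta$ in absolute value.

Lemma \ref{quad.lemma} applies to the first kind, with $r=\eta$. Given $Z$, a variable of the second
kind is sub-Gaussian with parameter $K/\sqrt n$, by \eqref{subg} and $\|Mh_l\|_n\le\|h_l\|_M\le1$. One
of the third kind is an average of $n$ independent sub-Gaussian variables with parameter $4K^2$,
because $|\tX_{ij}|\le2K$ (use Hoeffding's lemma for $k\ge1$, and condition on $(X,Z)$ for $k=0$). So each
variable exceeds $\eta$ in absolute value with probability at most
\[
2\exp[-n\eta^2/(32K^4)]=2\exp[-2\theta^2n\eta^2]\le2(2p)^{-4},
\]
by \eqref{three}. Finally $2(p+1)^2\cdot2(2p)^{-4}\le1/p^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle.theorem}]
Combine Lemmas \ref{onT.lemma} and \ref{T.lemma}.
\end{proof}

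\subsection{The overall error assuming a lower bound on the loss}\label{onU.section}

Let $\cU$ be the event that every $f=X\beta+g$ with $\|\beta\|_1\le1$ and $g\in\cG$ satisfies
\begin{equation}\label{defU}
\|f\|_n^2-2\ip Ef_n\ge\tfrac14\|f\|^2-\tfrac12\lambda\|\beta\|_1-\tfrac34\mu^2J^2(g)-2\mu^2 .
\end{equation}
The convexity argument in the next proof is the one used by \citet{MvdG}.

\begin{lemma}\label{onU.lemma}
On $\cU$ we have $\tau(\hat f-f^0)\le R$.
\end{lemma}

\begin{proof}
Otherwise there is $t\in(0,1)$ such that $(\beta,g):=t(\hat\beta-\beta^0,\hat g-g^0)$ and
$f:=X\beta+g$ satisfy $\tau(f)=R$. Put $\epsilon:=\sqrt{\delta_0/2}<1/22$. For some $a\in[0,1]$,
\[
\|f\|^2+\mu^2J^2(g)=a^2R^2,\qquad\lambda\|\beta\|_1=(1-a)\epsilon R^2\le\lambda .
\]
By convexity, the criterion \eqref{criterion} is no larger at $(\beta^0+\beta,g^0+g)$ than at
$(\beta^0,g^0)$. Also $\|\tX\beta\|\le\|f\|$, as $\tX\beta$ is orthogonal to all functions of $z$. With
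\eqref{l1}, \eqref{hyp1} and \eqref{hyp2} we get
\begin{align*}
\|f\|_n^2-2\ip Ef_n+\lambda\|\beta\|_1+\mu^2J^2(g)
&\le\frac{2\lambda\sqrt{s_0}}{\Lmin}\|f\|+2\mu^2J(g^0)J(g)\\
&\le\epsilon R\bigl(\sqrt2\,\|f\|+2\mu J(g)\bigr)\le\sqrt6\,\epsilon aR^2 .
\end{align*}
By \eqref{defU} and $\mu\le\epsilon R$, the left side is at least
$\bigl(a^2/4+(1-a)\epsilon/2-2\epsilon^2\bigr)R^2$. Since $\sqrt6\le5/2$, it follows that
\[
0\ge a^2/4-3\epsilon a+\epsilon/2-2\epsilon^2=(a/2-3\epsilon)^2+\epsilon/2-11\epsilon^2 .
\]
This contradicts $0<\epsilon<1/22$.
\end{proof}

\subsection{The set $\cU$}\label{U.section}

We use one exponential inequality and two finite sets of functions. For $\sigma\in\{0,1\}$ let
\[
L_\sigma(\phi):=\tfrac12\|\phi\|^2-\|\phi\|_n^2+2\sigma\ip E\phi_n .
\]
Let $\phi$ be a fixed function with $|\phi|\le2K$ almost surely. Integrate out $e_1$ and use
$\exp[-s]\le1-s+s^2/2$ for $s\ge0$. With $\phi_1:=\phi(x_1,z_1)$,
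\begin{align*}
\EE\exp[\theta(2\sigma e_1\phi_1-\phi_1^2)]&\le\EE\exp[-(\theta-2\theta^2)\phi_1^2]\\
&\le1-\theta(1-2\theta-2K^2\theta)\|\phi\|^2\le\exp[-\theta\|\phi\|^2/2].
\end{align*}
Hence $\EE\exp[\theta nL_\sigma(\phi)]\le1$, and
\begin{equation}\label{chernoff}
\PP(L_\sigma(\phi)>r)\le\exp[-\theta nr],\qquad r>0 .
\end{equation}

\begin{lemma}\label{nets.lemma}
Put $y:=\exp[-\theta n\mu^2/80]$. The following statements fail with probability at most $2y$, $y$ and
$2y$ respectively:
\begin{enumerate}
\item[(i)] $\|E\|_S^2\le\mu^2/8$ and $\max_{1\le j\le p}\|\tX_j\|_S^2\le\eta$;
\item[(ii)] $\|w\|^2\le3\|w\|_n^2+\mu^2J^2(w)/2$ for all $w\in\cG$;
\item[(iii)] $L_1(\tX\beta)\le\mu^2+\lambda\|\beta\|_1/4$ whenever $\|\beta\|_1\le1$.
\end{enumerate}
\end{lemma}

Part (iii) uses Maurey's sampling argument \citep{Pisier} with a weighted union bound, in the manner of
\citet{BHLL}; see also the transfer principle of \citet{Oliveira}.

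\begin{proof}
(i) By Lemma \ref{quad.lemma} the probability of failure is at most
$\exp[-\theta n\mu^2/8]+p\exp[-\theta n\eta]$. By \eqref{three}, $\log p\le\theta n\eta/2$ and
$\eta\ge\mu^2$.

(ii) Suppose that $w$ violates the inequality, and rescale it to $\|w\|=\mu/2$. Then $w\in\cB$ and
$\|w\|_n\le0.29\mu$. In a fixed minimal $(\mu/100)$-net of $\cB$ for the supremum norm, the point $\phi$
nearest to $w$ has $\|\phi\|\ge0.49\mu$ and $\|\phi\|_n\le0.3\mu$. So $L_0(\phi)>\mu^2/40$. For each point of
the net this has probability at most $y^2$, by \eqref{supnorm} and \eqref{chernoff}. The net has at most
$\exp[C_0\mu^{-1/m}]\le1/y$ points.

(iii) Let $k:=\lceil32K^2/\lambda\rceil\le5/(\theta\lambda)$ and $q:=\exp[-\theta n\lambda/(8k)]$. By
\eqref{three}, $q\le\exp[-40\theta^2n\eta^2]\le(2p)^{-80}$. By \eqref{chernoff}, the statement
\begin{equation}\label{grid}
L_1(\tX b)\le\mu^2+\lambda\|b\|_1/8\qquad\text{for all }b\in k^{-1}\mathbb Z^p\text{ with }\|b\|_1\le1
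\end{equation}
fails with probability at most
\[
\exp[-\theta n\mu^2]\sum_{\nu\in\mathbb Z^p}q^{\|\nu\|_1}
\le y\Bigl(\frac{1+q}{1-q}\Bigr)^p\le y\exp[3pq]\le2y .
\]
Fix data for which \eqref{grid} holds, and $\beta$ with $\|\beta\|_1\le1$. Let $b$ be the average of $k$
independent vectors, each equal to $\operatorname{sign}(\beta_j)$ times the $j$-th unit vector with
probability $|\beta_j|$, and to $0$ with the remaining probability. Write $\EE_b$ for the mean over $b$. Then
$\EE_bb=\beta$, $\EE_b\|b\|_1=\|\beta\|_1$, $\EE_b\|\tX b\|^2\ge\|\tX\beta\|^2$ and
\[
\EE_b\|\tX b\|_n^2\le\|\tX\beta\|_n^2+\frac1k\sum_{j=1}^p|\beta_j|\,\|\tX_j\|_n^2
\le\|\tX\beta\|_n^2+\frac\lambda8\|\beta\|_1 .
\]
Hence $L_1(\tX\beta)\le\EE_bL_1(\tX b)+\lambda\|\beta\|_1/8\le\mu^2+\lambda\|\beta\|_1/4$.
\end{proof}

\begin{lemma}\label{U.lemma}
We have $\PP(\cU)\ge1-3\exp[-n\delta_T^2\mu^2]$.
\end{lemma}

\begin{proof}
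Assume (i)--(iii), and let $f=X\beta+g$ with $\|\beta\|_1\le1$. Write $f=u+w$ with $u:=\tX\beta$ and
$w:=h\beta+g\in\cG$. Then $\|f\|^2=\|u\|^2+\|w\|^2$ and
\[
\|f\|_n^2-2\ip Ef_n=\bigl(\|u\|_n^2-2\ip Eu_n\bigr)+\bigl(\|w\|_n^2-2\ip{E-u}w_n\bigr).
\]
By (iii) the first bracket is at least $\|u\|^2/2-\mu^2-\lambda\|\beta\|_1/4$. Apply \eqref{defS} to the
vector $2(E-u)$ and the function $w/2$, and then use (ii). The second bracket is at least
\[
\tfrac34\|w\|_n^2-\tfrac14\mu^2J^2(w)-4\|E-u\|_S^2\ge\tfrac14\|w\|^2-\tfrac38\mu^2J^2(w)-4\|E-u\|_S^2 .
\]
By the triangle inequality, (i) and \eqref{three},
\begin{align*}
4\|E-u\|_S^2&\le8\|E\|_S^2+8\eta\|\beta\|_1^2\le\mu^2+\lambda\|\beta\|_1/5,\\
\tfrac38\mu^2J^2(w)&\le\tfrac34\mu^2J^2(g)+\tfrac34\mu^2J_h^2\|\beta\|_1^2
\le\tfrac34\mu^2J^2(g)+\lambda\|\beta\|_1/40 .
\end{align*}
Since $1/4+1/5+1/40\le1/2$, these bounds add up to \eqref{defU}. Therefore
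$\PP(\cU^c)\le\min\{1,5y\}\le3\sqrt y=3\exp[-\theta n\mu^2/160]$. It remains to note that
$\delta_T^2\le\theta/160$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{overall.theorem}]
Combine Lemmas \ref{onU.lemma} and \ref{U.lemma}.
\end{proof}

\end{document}
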